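# A DIRECT PROOF OF A SECOND-ORDER SENSITIVITY THEOREM FOR PROPER PERTURBATION MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a finite-dimensional parameterized vector optimization problem whose feasible-set map is locally dominated by its proper perturbation map. Tung proved that the properly efficient points of the second-order contingent derivative of the first map belong to that of the second, provided the first map satisfies a radial-asymptotic qualification condition or is second-order directionally compact. We prove this by one short sequential argument, without profile maps, dilating cones or auxiliary lemmas. The argument covers all Pareto minimal points. It also shows that, under either of the same two conditions, domination can be replaced by closedness of the values of the feasible-set map near the reference parameter.

**Key words:** *proper perturbation map, second-order contingent derivative, second-order radial-asymptotic derivative, domination property, sensitivity analysis*

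**Mathematics Subject Classification:** *90C31, 90C29, 49J53*

## 1 Introduction

Sensitivity analysis in vector optimization compares the derivative of the feasible-set map $F$ with that of a perturbation map, which selects efficient points of $F$. Tanino [7] gave conditions under which the minimal points of the contingent derivative of $F$ lie in the contingent derivative of the perturbation map. Shi [6] weakened these conditions by means of the TP-derivative. Second-order versions were obtained by Wang and Li [11, 12]. Related results concern higher-order adjacent derivatives [9], Borwein perturbation maps [5], and second-order Dini derivatives under uniform Henig efficiency [2].

Tung [10] introduced the second-order radial-asymptotic derivative and applied it to the proper perturbation map $P$. The main sensitivity theorem of that paper, Proposition 5.7, assumes that $F$ is dominated by $P$ with respect to the ordering cone $K$, and that one of the conditions (i), (ii) of Section 3 below holds. Its conclusion is
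$$\mathrm{PrMin}_K D^2F(u)\subseteq D^2P(u).$$

The proof in [10] passes through the profile maps $F+K$ and $P+K$, which are also the starting point of [9, 11]. It has three stages.

1. The formula $D^2(F+K)=D^2F+K$ is established (Proposition 5.2). Under (ii) it is quoted from [4].
2. The sets $D^2F(u)$ and $D^2(F+K)(u)$ are shown to have the same properly efficient points, by two inclusions involving dilating cones (Proposition 5.4).
3. The hypotheses are transferred from $F$ to $P$, the second stage is applied to both maps, and the results are joined by the local identity $F+K=P+K$.

We replace these stages by one observation. If a sequence of difference quotients tends to a minimal point of $D^2F(u)$, then any sequence of difference quotients below it has a subsequence with the same limit. Domination lets us choose the second sequence from $P$, and the theorem follows. The proof uses only the definitions and the Bolzano–Weierstrass theorem.

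Both ingredients have precedents. Passing to dominating efficient points and identifying their limit by minimality is the classical way to prove lower semicontinuity of efficient sets; see Tanino and Sawaragi [8]. Normalizing an unbounded sequence to contradict a qualification condition goes back, in this setting, to Shi [6], and its second-order form is in [10, Propositions 5.1 and 5.2]. The simplification consists in applying these devices directly to the difference quotients, so that no derivative of a profile map and no transfer of proper efficiency is needed.

Section 2 fixes the notation. Section 3 contains the proof, and also recovers the equality of properly efficient sets that occurs inside the proof in [10]. Section 4, which is not needed for Tung's theorem, adapts the argument to closed-valued maps that need not be dominated by $P$.

## 2 Preliminaries

Let $K\subseteq\mathbb R^q$ be a pointed closed convex cone. For $A\subseteq\mathbb R^q$, the set of Pareto minimal points is
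$$\mathrm{Min}_KA:=\{a\in A:(A-a)\cap(-K)=\{0\}\}.$$
A convex cone $L\ne\mathbb R^q$ is said to *dilate* $K$ if $K\setminus\{0\}\subseteq\mathrm{int}\,L$. A point $a\in A$ is *properly efficient* in the sense of Henig [3], written $a\in\mathrm{PrMin}_KA$, if $(A-a)\cap(-L)=\{0\}$ for some $L$ dilating $K$. Thus $\mathrm{PrMin}_KA\subseteq\mathrm{Min}_KA$. These notions are global, as in the proofs of [10, Section 5]; see Remark 3.5.

For $f:\mathbb R^l\times\mathbb R^p\to\mathbb R^q$ and $X:\mathbb R^p\rightrightarrows\mathbb R^l$, consider the problem of minimizing $f(\xi,x)$ with respect to $K$ over $\xi\in X(x)$, where $x$ is a parameter. Its feasible-set map and proper perturbation map are
$$F(x):=\{f(\xi,x):\xi\in X(x)\},\qquad P(x):=\mathrm{PrMin}_KF(x).$$
Every map $F:\mathbb R^p\rightrightarrows\mathbb R^q$ arises in this way, with $f(\xi,x)=\xi$ and $X=F$. We say that $F$ is *$K$-dominated by $P$ near $u_0$* if $F(x)\subseteq P(x)+K$ for all $x$ in a neighborhood of $u_0$.

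We fix $u_0\in\mathbb R^p$, $y_0\in P(u_0)$ and $(\bar u,\bar v)\in\mathbb R^p\times\mathbb R^q$. All derivatives are taken at $(u_0,y_0)$ in the direction $(\bar u,\bar v)$, and these data are omitted from the notation.

**Definition 2.1.** Let $G:\mathbb R^p\rightrightarrows\mathbb R^q$ with $y_0\in G(u_0)$, and let $u\in\mathbb R^p$.

(a) The *second-order contingent derivative* $D^2G(u)$ (see [1]) consists of all $v$ for which there are $t_n\to0^+$ and $(u_n,v_n)\to(u,v)$ with
$$y_0+t_n\bar v+\tfrac12t_n^2v_n\in G\big(u_0+t_n\bar u+\tfrac12t_n^2u_n\big)\quad\text{for all }n.\tag{2.1}$$

(b) The *second-order radial-asymptotic derivative* $D^2_SG(u)$ (see [10]) consists of all $v$ for which there are $t_n\to0^+$, $r_n>0$ and $(u_n,v_n)\to(u,v)$ with $t_nr_nu_n\to0$ and
$$y_0+t_n\bar v+\tfrac12t_nr_nv_n\in G\big(u_0+t_n\bar u+\tfrac12t_nr_nu_n\big)\quad\text{for all }n.$$

(c) $G$ is *second-order directionally compact in the direction $u$* (see [10, 13]) if, whenever $t_n\to0^+$, $u_n\to u$ and (2.1) holds, $\{v_n\}$ has a convergent subsequence.

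## 3 Sensitivity Analysis under the Domination Property

The following statement contains both parts of [10, Proposition 5.7].

**Proposition 3.1.** *Let $u\in\mathbb R^p$ and let $F$ be $K$-dominated by $P$ near $u_0$. Assume one of the following:*

(i) *$D^2_SF(0)\cap(-K)\subseteq\{0\}$;*

(ii) *$F$ is second-order directionally compact in the direction $u$.*

*Then*
$$\mathrm{PrMin}_KD^2F(u)\subseteq\mathrm{Min}_KD^2F(u)\subseteq D^2P(u).\tag{3.1}$$

*Proof.* Let $v\in\mathrm{Min}_KD^2F(u)$. Take $t_n\to0^+$ and $(u_n,v_n)\to(u,v)$ with $y_0+t_n\bar v+\frac12t_n^2v_n\in F(x_n)$, where $x_n:=u_0+t_n\bar u+\frac12t_n^2u_n$. Since $x_n\to u_0$, domination gives, for large $n$, points $w_n$ such that
$$v_n-w_n\in K,\qquad y_0+t_n\bar v+\tfrac12t_n^2w_n\in P(x_n)\subseteq F(x_n).\tag{3.2}$$

Some subsequence of $\{w_n\}$ converges. Under (ii), this holds by definition. Under (i), suppose it fails. Then $\|w_n\|\to\infty$, and $w_n/\|w_n\|\to z\ne0$ along a subsequence. Dividing the first relation in (3.2) by $\|w_n\|$ gives $z\in-K$. The second gives $z\in D_S^2F(0)$: use $r_n:=t_n\|w_n\|$ and the pairs $(u_n,w_n)/\|w_n\|\to(0,z)$, noting that $t_nr_nu_n/\|w_n\|=t_n^2u_n\to0$. This contradicts (i).

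Let $w$ be the limit of a convergent subsequence. By (3.2), $v-w\in K$ and $w\in D^2P(u)\subseteq D^2F(u)$. As $v$ is minimal, $v=w\in D^2P(u)$. □

**Remark 3.2.** The proof uses nothing about $P$ except the inclusions $P(x)\subseteq F(x)\subseteq P(x)+K$ near $u_0$. Proper efficiency therefore plays no role in it.

The proof in [10] also yields an equality of properly efficient sets. This is not lost by the shorter route.

**Corollary 3.3.** *Under the assumptions of Proposition 3.1,*
$$\mathrm{Min}_KD^2F(u)=\mathrm{Min}_KD^2P(u),\qquad \mathrm{PrMin}_KD^2F(u)=\mathrm{PrMin}_KD^2P(u).$$

*Proof.* Put $A:=D^2F(u)$ and $B:=D^2P(u)$. Minimality of $v$ was used only in the last sentence of the preceding proof, so that proof shows $B\subseteq A\subseteq B+K$.

Let $L$ be $K$ itself or a cone dilating $K$ with $0\in L$. Then $K\subseteq L$ and $L\cap(-K)=\{0\}$. For a dilating cone, the latter holds because otherwise $0\in\mathrm{int}\,L+L\subseteq\mathrm{int}\,L$, which forces $L=\mathbb R^q$.

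If $a\in A$ and $(A-a)\cap(-L)=\{0\}$, then $A\subseteq B+K$ forces $a\in B$, and so $(B-a)\cap(-L)=\{0\}$. Conversely, let $b\in B$ satisfy $(B-b)\cap(-L)=\{0\}$, and let $b-l\in A$ with $l\in L$. Then $b-l-k\in B$ for some $k\in K$. Hence $l+k=0$, and $l\in L\cap(-K)=\{0\}$. □

Some assumption such as (i) or (ii) is necessary. In all examples below, $p=1$, $(u_0,y_0)=(0,0)$ and $(\bar u,\bar v)=(1,0)$. In this setting (i) holds whenever the values of $F$ lie in $K$, since then $D^2_SF(0)\subseteq K$.

**Example 3.4.** Let $K=\mathbb R_+$, $F(0)=\{0\}$ and $F(x)=\{0,-1\}$ for $x\ne0$. Then $F$ has closed values and is $K$-dominated by $P$, with $P(x)=\{-1\}$ for $x\neq0$. However, $D^2F(u)=\{0\}$ and $D^2P(u)=\emptyset$ for every $u$.

**Remark 3.5.** The definition of proper efficiency in [10, Section 2] allows $A$ to be intersected with a neighborhood of $a$. In the sensitivity theorem, this neighborhood must be the whole space. Indeed, take $K=\mathbb R_+$ and
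$$F(x)=\{0\}\cup\{y:x^2<y<x^2+|x|^3\}.$$
Under either reading $P(x)=\{0\}$, and domination, (i) and (ii) all hold. The point $2$ is locally properly efficient in $D^2F(u)=\{0,2\}$, but it is not in $D^2P(u)=\{0\}$.

## 4 Sensitivity Analysis for Closed-Valued Maps

Domination by $P$ forces every Pareto minimal point of $F(x)$ to be properly efficient, which fails even for a disc. When $F$ has closed values, the points $w_n$ in the proof above can be constructed instead. We use dilating cones shrinking to $K$, as in Henig's approximation of efficient points by properly efficient ones [3].

**Proposition 4.1.** *Let $u\in\mathbb R^p$ and let $F(x)$ be closed for all $x$ near $u_0$. If condition* (i) *or* (ii) *of Proposition 3.1 holds, then* (3.1) *holds.*

*Proof.* The convex hull of the unit vectors of $K$ is compact and does not contain $0$. By separation, there is a linear form $\ell$ with $\ell(k)\ge\|k\|$ on $K$. Set
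$$L_n:=\{z\in\mathbb R^q:n\,\mathrm{dist}(z,K)\le\ell(z)\}.$$
Since $\mathrm{dist}(\cdot,K)$ is continuous and sublinear, $L_n$ is a closed convex cone. If $z\in L_n$ and $\ell(z)\le0$, then $z\in K$ and hence $z=0$. Thus $\ell>0$ on $L_n\setminus\{0\}$, and $L_n\neq\mathbb R^q$. The defining inequality is strict on $K\setminus\{0\}$, so $L_n$ dilates $K$.

Take $v,t_n,u_n,v_n,x_n$ as in the proof of Proposition 3.1, and put
$$A_n:=\{w:y_0+t_n\bar v+\tfrac12t_n^2w\in F(x_n)\},\qquad S_n:=A_n\cap(v_n-L_n).$$
The set $S_n$ contains $v_n$ and is closed for large $n$.

We claim that any points $w_n\in S_n$, chosen for infinitely many $n$, have a subsequence converging to $v$. They satisfy
$$\mathrm{dist}(v_n-w_n,K)\le\frac{\|\ell\|}{n}\,\|v_n-w_n\|.\tag{4.1}$$
If $\|w_n\|\to\infty$ and $w_n/\|w_n\|\to z$ along a subsequence, then (4.1) gives $z\in-K$. The second paragraph of the proof of Proposition 3.1 therefore applies, and a subsequence converges to some $w\in D^2F(u)$. By (4.1), $v-w\in K$, so $w=v$. This proves the claim.

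It follows that $S_n$ is bounded for large $n$, since otherwise we could choose $w_n\in S_n$ with $\|w_n\|\ge n$ for infinitely many $n$. For large $n$, let $w_n$ minimize $\ell$ on the compact set $S_n$. If $w\in A_n$ and $w_n-w\in L_n$, then $w\in S_n$. Hence $\ell(w_n-w)\le0$, and $w=w_n$. Thus $w_n\in\mathrm{PrMin}_KA_n$, which means that
$$y_0+t_n\bar v+\tfrac12t_n^2w_n\in P(x_n).$$
The claim now gives $v\in D^2P(u)$. □

The next example is covered by Proposition 4.1 but not by Proposition 3.1.

**Example 4.2.** Let $K=\mathbb R^2_+$, let $B$ be the closed Euclidean disc with center $(1,1)$ and radius $1$, and let $F(x)=x^2B$. For $x\ne0$, the point $(0,x^2)$ is minimal in $F(x)$ but not properly efficient, so $F$ is not $K$-dominated by $P$ near $0$. The values of $F$ are closed and lie in $K$, so Proposition 4.1 applies. Since $D^2F(u)=2B$, it gives
$$\{2(1-\cos\theta,\,1-\sin\theta):0\le\theta\le\pi/2\}\subseteq D^2P(u)\quad\text{for every }u.$$

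Domination and closedness cannot both be dropped; compare [10, Example 5.8].

**Example 4.3.** Let $K=\mathbb R_+$, $F(0)=\{0\}$ and $F(x)=\{y:x^2<y<2x^2\}$ for $x\ne0$. Both (i) and (ii) hold, and $D^2F(u)=[2,4]$ has the properly efficient point $2$. But $P(x)=\emptyset$ for $x\ne0$, so $D^2P(u)=\emptyset$.
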